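# Superexponential time scales in social networks with continuous opinions and discrete actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slow the continuous opinions and discrete actions (CODA) model of Chowdhury, Morărescu, Martin and Srikant can be. We construct undirected trees with $n$ agents and degrees bounded by a large absolute constant on which the action of an agent has period $n^{\Omega(n)}$, or changes for the first time after $n^{\Omega(n)}$ steps. On suitable connected undirected graphs of bounded degree, the actions reach consensus, but only after $n^{\Omega(n)}$ steps. In each case the initial opinions may be anywhere in a cube of fixed side inside $(0.4,0.6)^n$. These times exceed the number $2^n$ of action profiles. Conversely, suppose that the degrees are bounded, the initial opinions are bounded away from $0$ and $1$, and all opinions keep a fixed distance from $1/2$. Then transients and periods of the actions are $2^{O(n)}$, and this order is attained on trees. Forecasting an action is PSPACE-hard on trees of bounded degree.

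## I. Introduction

In the CODA models introduced by Martins [2], an agent holds a real opinion but shows only a binary action. Chowdhury, Morărescu, Martin and Srikant [1] proposed a deterministic version. An agent with opinion $p$ moves towards the average action of its neighbors with weight $p(1-p)$, so that extremists move slowly. They gave sufficient conditions for a group to keep its action and to spread it. On complete graphs and rings they found convergence and oscillations of period two.

Later work treats continuous time [3] and coupling with an external state [4]. For constant weights and two actions, Munif et al. [5] identify the agents that a robust cluster converts whatever the other opinions are, and bound the time this takes. These results do not say how long the outcome of a general initial condition can remain undecided. We ask this question for the model of [1], and ask whether its forecasts can be extended at least to trees.

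The natural benchmarks are threshold dynamics. With synchronous updates on an undirected graph they have period at most two [6]. Their transients are $O(n^2)$, and at most $n$ on trees [7]. With block-sequential updates, majority dynamics is PSPACE-complete on graphs of bounded degree [8], and strongly universal families of automata networks have exponential periods and transients [9]. However, a deterministic network of $n$ automata with boundedly many states repeats itself within $2^{O(n)}$ steps. Simulating such networks therefore cannot give more than exponential bounds. We know of no superexponential lower bound for the model of [1], and of no exponential one on trees.

Our contributions are the following.

- **Superexponential lower bounds.** For open sets of moderate initial opinions, periods and adoption times can be $n^{\Omega(n)}$ on trees of bounded degree (Theorem 13). So can the consensus time on undirected graphs of bounded degree (Theorem 14).
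- **A limit to forecasting.** Deciding whether an agent ever changes its action is PSPACE-hard on trees of bounded degree (Proposition 15).
- **The exact order away from the threshold.** With bounded degrees, initial opinions bounded away from $0$ and $1$, and trajectories bounded away from $1/2$, the worst transient plus period is $2^{\Theta(n)}$ (Theorem 16).

The superexponential bounds use the weight $p(1-p)$. An agent whose neighbors all agree with it drifts towards an extreme opinion, and meanwhile forgets its past at a polynomial rate only. We show that a controller of size $o(n)$ can store $\Omega(\log n)$ bits in each of $\Omega(n)$ pairs of such agents, and recover them from binary actions.

Driving threshold gates by clocks, protecting clocks by replication, and finishing with a cascade are ideas found in [8]. The replication used there creates cycles, and we need a different construction on trees. We also use the standard two-rail encoding of bits and the classical Fatou coordinate [10]. Controlling periods by the distance to the threshold follows Cessac [11], whose model is uniformly contracting.

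Section II recalls the model. Section III shows how to read the opinion of a leaf, and Section IV builds clocks and automata on trees. Section V proves the lower bounds and Section VI the upper bound.

## II. Problem formulation and preliminaries

The agents are the $n$ vertices of a simple graph, undirected unless stated otherwise. Agent $i$ has $n_i\ge1$ neighbors and an opinion $p_i(k)\in(0,1)$, with $p_i(0)\neq\frac12$. Its action $q_i(k)$ is $0$ if $p_i(k)<\frac12$, or if $p_i(k)=\frac12$ and $p_i(k-1)<\frac12$. Otherwise it is $1$. Let $n_i^+(k)$ be the number of neighbors with action $1$, and let $r_i(k)=n_i^+(k)/n_i$. The update rule is

$$p_i(k+1)=p_i(k)+p_i(k)\big(1-p_i(k)\big)\big(r_i(k)-p_i(k)\big).\tag{1}$$

**Lemma 1** ([1, Section IV]). *The opinion $p_i(k+1)$ lies between $p_i(k)$ and $r_i(k)$, strictly unless these are equal. If $r_i(k)>\frac12$ for all large $k$, then $q_i(k)=1$ for all large $k$. If $r_i(k)=1$ for all large $k$, then $p_i(k)\to1$.*

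In particular, an opinion below $\frac12$ stays below $\frac12$ as long as $r_i\le\frac12$, and symmetrically above.

## III. Analysis of a leaf

### A. Idle rounds and probes

A leaf sees $r\in\{0,1\}$. In the variable $u=1/p$, rule (1) becomes $u\mapsto F_r(u)$, where

$$F_0(u)=u+1-\frac1{u^2-u+1},\qquad F_1(u)=\frac{u^3}{2u^2-2u+1}.$$

Both maps are increasing bijections of $(1,\infty)$. We have $F_0'\ge1$, and $F_1'=u^2(2u^2-4u+3)/(2u^2-2u+1)^2$ is bounded below by a positive constant. Moreover,

$$u<F_0(u)<u+1,\qquad \tfrac u2<F_1(u)<\min\{u,\tfrac u2+1\},\tag{2}$$

$$F_0(u)\ge u+\tfrac23,\qquad F_1(u)\le\tfrac45u\qquad\text{for }u\ge2.\tag{3}$$

Fix an integer $K\ge8$ and then a sufficiently large integer $S$. Put $P=KS$ and $\mu=2^S$. Constants in this section may depend on $K$ and $S$.

A *round* consists of $P$ steps, numbered from $0$. The *answer* of a round is the action of the leaf at step $3S$. The neighbor of the leaf, called its *driver*, behaves in one of two ways.

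- In an *idle* round it plays $0$ throughout.
- In a *probe* it plays $1$ at steps $2S,\dots,3S-1$, plays the answer at step $4S$, and plays $0$ otherwise.

**Lemma 2.** *Suppose that a round starts with $u>2$.*

*(a) The leaf plays $0$ outside the steps $2S<k<5S$, and throughout the round if the answer is $0$. The round ends with $u>2$.*

*(b) There is a constant $u_*>4P$ such that a probe has answer $1$ if and only if $u<u_*$.*

*(c) A probe with answer $0$ applies $J=F_0^{P-3S}\circ F_1^S\circ F_0^{2S}$. A probe with answer $1$ applies a smaller increasing map. For all $j\ge0$,*

$$\mu^{-j}u\le J^j(u)\le\mu^{-j}u+2P.\tag{4}$$

*Proof.* Statement (a) is clear for an idle round. In a probe, $u$ increases until step $2S$ and decreases until step $3S$. If the answer is $0$, it increases afterwards. If the answer is $1$, consider $v=1/(1-p)$, which obeys the same rules with $F_0$ and $F_1$ exchanged. By (2), $v\le S+3$ at step $4S+1$. By (3), $v<2$ after $O(\log S)$ further steps. This proves (a).

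Define $u_*$ by $F_1^S(F_0^{2S}(u_*))=2$. Then (2) and (3) give $u_*\ge2(5/4)^S-2S>4P$, and (b) follows.

An answer $1$ replaces one factor $F_0$ of $J$ by $F_1$. Finally, (2) gives $u/\mu\le J(u)\le u/\mu+P$, and (4) follows by iteration. ∎

Thus the upper bound in (4) holds for any $j$ consecutive probes. Also, $2u\le J^{-1}(u)\le\mu u$ for $u\ge u_*$.

The next lemma introduces a coordinate in which idling is an exact translation. In this coordinate $J$ is not quite affine, and its small nonlinear term will serve for fine adjustments.

**Lemma 3.** *There is a continuous function $\phi$ on $[2,\infty)$ such that $\phi(u)-u$ is increasing and bounded, and $\phi\circ F_0=\phi+1$. Moreover, for some $\kappa>0$, the map $G=\phi\circ J^{-1}\circ\phi^{-1}$ satisfies*

$$G^j(y)=\mu^j\Big(y+\frac{\kappa_j}{y}+O(y^{-2})\Big),\qquad\kappa\le\kappa_j\le2\kappa,\tag{5}$$

*as $y\to\infty$, uniformly in $j\ge1$.*

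*Proof.* Write $u_t=F_0^t(u)$ and set
$$\phi_0(u)=u-\sum_{t\ge0}\frac1{u_t^2-u_t+1}.$$
By (3) the series converges uniformly, and its terms decrease with $u$. Clearly $\phi_0\circ F_0=\phi_0+1$. Since $u_t=u+t+O(1)$, we have $\phi_0(u)=u-1/u+O(u^{-2})$.

Now $F_1(u)=\frac{u+1}2+\frac1{4u}+O(u^{-2})$. In the coordinate $y=\phi_0(u)$, the map $F_1$ is therefore
$$y\mapsto\frac{y+1}2+\Big(\frac12+\frac14-2\Big)\frac1y+O(y^{-2})=\frac{y+1}2-\frac5{4y}+O(y^{-2}).$$
When such maps and translations are composed, the coefficients of $1/y$ add with positive weights. Hence $J$ is $y\mapsto y/\mu+\beta-\mu\kappa/y+O(y^{-2})$ with $\kappa>0$. Let $\phi$ be $\phi_0$ plus the constant that removes $\beta$. Inverting gives $G(y)=\mu(y+\kappa/y+O(y^{-2}))$.

The numbers $w_i=\mu^{-i}G^i(y)$ satisfy
$$w_{i+1}=w_i+\kappa\mu^{-2i}/w_i+O(\mu^{-3i}w_i^{-2}).$$
So $w_i=y+O(1/y)$ uniformly in $i$. Summing gives (5) with $\kappa_j=\kappa\sum_{i<j}\mu^{-2i}$. ∎

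### B. Reading an opinion from its actions

**Lemma 4.** *There is a constant $C$ with the following property. For every large $N$ and every $v\in(2,N]$, there is a sequence of*
$$t_1\text{ idle rounds},\quad j_1\text{ probes},\quad t_2\text{ idle rounds},\quad j_2+1\text{ probes},$$
*with $t_1=\Theta(N^4)$, $t_2=\Theta(N^2)$ and $j_1,j_2=\Theta(\log N)$, such that for all starting values $u\in(2,N]$:*

*(a) all answers before the last one are $0$, and the final value is at most $u_*$;*

*(b) the last answer is $1$ if $u\le v-1/N$, and $0$ if $u\ge v+1/N$;*

*(c) starting values with the same last answer undergo the same map, whose derivative is at least $N^{-C}$.*

*Proof.* Put $Y=N^2$. Let $j_2$ be minimal with $y_0:=\phi(J^{-j_2}(u_*))\ge3Y$, so that $y_0=O(Y)$. Let $j_1$ be minimal with $\mu^{j_1}\kappa\ge2PY$.

Consider the points $y=y_0-Pt$ of $[Y,2Y]$ with $t$ an integer. Since $\mu$ is an integer, (5) gives
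$$G^{j_1}(y)\equiv\mu^{j_1}y_0+\frac{\mu^{j_1}\kappa_{j_1}}{y}+O(1/Y)\pmod P.$$
On the real interval $[Y,2Y]$, the middle term has slope $O(1/Y)$ and covers an interval of length at least $P$. We can therefore choose integers $t_1,t_2$ with

$$y_0-Pt_2\in[Y,2Y],\qquad G^{j_1}(y_0-Pt_2)=\phi(v)+Pt_1+O(N^{-2}).\tag{6}$$

They have the stated orders.

An idle round adds $P$ to $\phi$. Consider the reference orbit whose coordinate after the first idle run is $G^{j_1}(y_0-Pt_2)$. It starts the last run at $\bar u=J^{-j_2}(u_*)$, and starts the last probe exactly at $u_*$.

After the first idle run, the orbit of $u$ is within $O(N)$ of the reference orbit. By (4), it stays above $Y-O(1)>u_*$ during the next $j_1$ probes, and ends them within $O(1)$ of the reference orbit. It therefore starts the last run at some $w\in[0.9\bar u,2\bar u]$. For $i<j_2$, (4) gives
$$J^i(w)\ge0.9\big(J^i(\bar u)-2P\big)\ge0.9(2u_*-2P)>u_*,$$
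so these probes have answer $0$. The final value is at most $2\mu^{-j_2-1}\bar u+2P\le2u_*/\mu+2P\le u_*$. This proves (a).

Since $|\phi(u)-\phi(v)|\ge|u-v|$, statement (b) follows from (6) and monotonicity. Statement (c) holds because the whole composition contains only $O(\log N)$ factors $F_1$. ∎

We call this sequence a *comparison* with parameter $N$. By (c), it loses only polynomially in precision, so another comparison can follow it.

**Proposition 5.** *There is a constant $D$ with the following property. Let $N$ be large, and let $2^B$ subintervals of $(2,N]$ be separated by gaps of length at least $2/N$. Then a binary decision tree of depth $B$, made of comparisons with parameters at least $N$, determines which interval contains the starting value. Every branch takes at most $N^{D^B}$ rounds.*

*Proof.* Take $D=\max\{6,C+1\}$ and compare with the midpoint of the middle gap. The answer selects half of the intervals. Their images lie in $(2,u_*]$ and have gaps at least $2N^{-D}$. Continue with $N^D$ in place of $N$. A comparison with parameter $N$ takes at most $N^5$ rounds, and $\sum_{l<B}N^{5D^l}\le N^{D^B}$. ∎

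## IV. Clocks and automata on trees

### A. Clocks

**Definition 6.** A *source* is a rooted tree, with a nonempty open interval of initial opinions for each agent, that has the following property. When the root is given one more neighbor, its *client*, the root plays a fixed sequence of actions whatever the client does. A *$P$-clock* is a source that plays $1$ exactly on one residue class modulo $P$, called its phase.

A *$0$-anchor* is a root with two leaves, all with initial opinions in $(0.41,0.49)$. A *$1$-anchor* uses $(0.51,0.59)$ instead. By Lemma 1, anchors are sources with constant action. In particular, a $1$-anchor is a $1$-clock.

Put $\lambda=3/4$. A *$P$-profile* is a $P$-periodic function $g:\mathbb Z\to\mathbb R$ such that the numbers
$$b(k)=g(k+1)-\lambda g(k)$$
all lie in $\mathbb Z$, or all lie in $\mathbb Z+\frac12$. Every $P$-periodic $b$ of this kind comes from a unique profile. Shifts and integer multiples of profiles are profiles. Adding a multiple of $4$ to $g$ on one residue class also gives a profile.

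**Lemma 7.** *Assume that $P$-clocks of all phases exist. Let agent $i$ have $d$ neighbors, called ordinary, and let $s(k)$ be the number of them that play $1$ at time $k\ge0$. Fix a $P$-profile $g$, a tolerance $\eta>0$, and a fictitious past $s(t)\in[0,d]$ for $t<0$. Define*

$$Z(k)=g(k)+\sum_{t<k}\lambda^{k-1-t}s(t).\tag{7}$$

*One can attach sources to $i$ and choose an open subinterval of $(0.4,0.6)$ for $p_i(0)$ so that, whatever the ordinary neighbors do,*
$$\big|4n_i(p_i(k)-\tfrac12)-Z(k)\big|<\eta\qquad\text{for all }k\ge0.$$
*Moreover, more than half of the neighbors of $i$ are roots of anchors.*

*Proof.* Put $z=4n_i(p_i-\frac12)$ and $e=n_i^+-n_i/2$. For each phase $k$, attach $b(k)-\min b$ clocks. Then $e(k)-s(k)-b(k)$ is a constant in $\frac12\mathbb Z$. Each anchor changes this constant by $\pm\frac12$, so we can make it zero. Further pairs of opposite anchors increase $n_i$ without changing $e$.

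Rule (1) reads
$$z(k+1)=z+p_i(1-p_i)(4e-z)=\lambda z+e-\frac{z^2(4e-z)}{16n_i^2},$$
whereas $Z(k+1)=\lambda Z(k)+e(k)$. Require $|z(0)-Z(0)|<\eta/2$. Choose $H$, independent of the number of added pairs, that bounds $|z(0)|$ and $4|e|$. The first expression is a convex combination, so $|z|\le H$ at all times. Hence $|z-Z|<\eta/2+H^3/(2n_i^2)$. Adding enough pairs gives all the conclusions. ∎

We say that such an agent is *tuned* to $g$. The sum in (7) lies in $[0,4d]$, and the sign of $Z(k)$ determines the action whenever $|Z(k)|\ge\eta$.

**Proposition 8.** *If $P$ is a power of two, then $P$-clocks of all phases exist.*

*Proof.* We pass from $P$ to $2P$. Let $s$ be the indicator of the multiples of $2P$. The sum in (7) then equals $\alpha=\lambda^{P-1}/(1-\lambda^{2P})$ at odd multiples of $P$, and $\lambda^P\alpha$ at even multiples.

We want a $P$-profile with $g(0)=-\frac12(1+\lambda^P)\alpha$. Since $(1-\lambda^P)g(0)=\sum_{t=0}^{P-1}\lambda^{P-1-t}b(t)$, this amounts to
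$$\sum_{t=0}^{P-1}3^{P-1-t}4^t\,b(t)=-\tfrac12\,3^{P-1}.$$
The coefficients have greatest common divisor $1$ and odd sum, so there is a solution with all $b(t)\in\mathbb Z+\frac12$. Lower $g$ by multiples of $4$ so that $g(k)\le-5$ when $P\nmid k$.

Put $\delta=\frac12(1-\lambda^P)\alpha<1$. Take a root with $\nu\ge5/\delta$ children. Tune the children to $g$ and the root to $\nu g$, with tolerance $\delta/2$, counting the client as an ordinary neighbor of the root. We claim that the root plays $1$ exactly at the even multiples of $P$, and the children exactly at the odd multiples. Take this behavior as the fictitious past, and suppose that it holds before time $k$.

For a child, $Z(k)$ is $\delta$ at odd multiples of $P$, is $-\delta$ at even multiples, and is at most $-1$ otherwise. For the root, odd and even are exchanged, these values are multiplied by $\nu$, and the client adds a number in $[0,4]$. The signs are thus as claimed at time $k$.

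Shifting time gives the other phases. ∎

When a profile is prescribed only at well separated times, it can be chosen very accurately.

**Lemma 9.** *Mark some residues modulo $P$, with cyclic gaps at least $S$, and give each a real target. There is a $P$-profile within $4^{2-S}$ of all the targets whose $b$ vanishes outside the $S$ steps preceding each marked time.*

*Proof.* Let $k<k'$ be consecutive marked times with targets $a,a'$. For integer values of $b$, the sum $\sum_{j<S}\lambda^jb(k'-1-j)$ takes every value in $4^{1-S}\mathbb Z$. Choose it within $4^{1-S}$ of $a'-\lambda^{k'-k}a$. The largest error $E$ at a marked time then satisfies $E\le\lambda E+4^{1-S}$. ∎

### B. Automata

A *tree of automata* has a finite state set $Q$ and degrees at most $d_0$. Once per round, every node applies its own transition function to its state and those of its neighbors.

Some nodes own a *memory*, which is a pair of numbers $u,\tilde u$ with arbitrary initial values in $(2,3)$. The state of the owner specifies whether the round is idle or a probe, and both numbers evolve as in Section III. The state also specifies whether the owner *listens*. If it does, the two answers are required to agree, and their common value is an additional input of its transition.

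One node may also raise a *signal*, by being in a designated set of states.

**Proposition 10.** *Given $Q$ and $d_0$, there is $K$ such that the following holds for every sufficiently large power of two $S$. Every tree of $m$ automata is simulated by (1), at $P=KS$ steps per round, on a tree with $\Theta(m)$ agents and bounded degrees. The initial opinions are arbitrary in open subintervals of $(0.4,0.6)$ taken from a finite list. The list and all constants depend only on $Q,d_0,S$. Moreover:*

*(a) An output agent plays $0$, except for a fixed nonzero pattern of length at most $P$ after each signal. It may be given up to two further neighbors, which do not affect the simulation while they play $0$.*

*(b) Every agent is tuned, belongs to an anchor, or is a leaf attached to a tuned agent.*

*(c) If there are no memories, all opinions stay at distance at least a positive constant from $\frac12$.*

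*Proof.* **The skeleton.** Each node is represented by a *gate* and boundedly many *registers*. Each edge is represented by one register, shared by the two gates. A register is joined to each of its gates through an intermediate agent, a *port*, and it has a pendant *twin*. For each memory, two registers of the owner each carry an additional path port–driver–leaf. The result is a tree.

Call time $tS$ *slot* $t$. Gates, registers, ports and twins will play $0$ between slots. At each slot, according to a $K$-periodic schedule, such an agent is either *off* and plays $0$, or *on* with a threshold $\theta\in\{1,2\}$. In the second case it plays $1$ exactly when at least $\theta$ skeleton neighbors played $1$ at the previous slot. The threshold is $1$ unless specified. The port on the second path of a memory obeys a modified rule, described below.

**Logic.** By default, registers are on at even slots, twins are on at odd slots, and ports and gates are off. Each register then stores a bit by passing it back and forth with its twin.

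A gate can write into one register the conjunction or disjunction of two others, or a copy of one other. Counting from an even slot, this takes four slots:

1. The ports of the input registers are on.
2. The gate is on, with threshold $2$ for a conjunction. The destination register is off, which erases it.
3. The port of the destination is on.
4. The destination receives the result.

Store each bit of a state together with its complement. Any transition function is then a bounded sequence of these instructions. Neighboring nodes exchange their states bit by bit through the shared registers, with nodes of even and odd depth taking turns. The output agent is a register, initially $0$, into which only the signal is written, once per round.

**Memories.** Slots $0$ to $6$ of each round are reserved for the memories. Let $x=1$ for a probe and $x=0$ for an idle round. The two special registers start the round with $x$ and $1-x$. The driver and leaf of the first path rest at action $0$, and those of the second rest at action $1$. On both paths:

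- At slot $1$ the port copies the register.
- At slot $2$ the register is off. The driver copies the port and holds that action through step $3S-1$.
- At slot $4$ the driver plays the action that its leaf had at slot $3$. At all remaining times it rests.
- At slot $5$ the port copies the driver, and at slot $6$ the register copies the port.

Thus $1/p$ for the first leaf and $1/(1-p)$ for the second evolve as $u$ and $\tilde u$. We give these leaves the same initial intervals as the anchors. If the answers are $f$ and $\tilde f$, the registers receive $f$ and $1-\tilde f$. Let $l$ be the listening bit. The pair $f\wedge l$, $(1-\tilde f)\vee(1-l)$ is always complementary, and serves as the input of the transition.

All this takes a bounded number of slots. Let $K\ge8$ be a power of two that is at least this number.

**Realization.** Let $d$ exceed the maximal degree of the skeleton by two, and put $\sigma=\lambda^{S-1}$. Take $S$ so large that Lemma 2 applies and
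$$4^{2-S}<\sigma/10,\qquad4d\lambda^{2S-1}<\sigma/10.$$
Tune all skeleton agents except the memory leaves, with tolerance $\lambda^S\sigma/10$. In the fictitious past, every twin plays the initial bit of its register at slot $-1$. All other past actions are $0$, or the resting action for drivers and leaves.

Leave the second memory paths aside for the moment. The profiles come from Lemma 9. An agent that is on with threshold $\theta$ has target $-(\theta-\frac12)\sigma$. A driver has target $-\sigma/2$ at slots $2$ and $4$. At all other times, except at steps $2S<k<3S$ for drivers, lower the profile below $-4d-1$ by multiples of $4$. This forces action $0$ at those times.

We check the remaining times by induction. At a marked time $k$, the terms of (7) with $t\le k-2S$ contribute less than $\sigma/10$. Except for a driver at slot $4$, the only later term that can be nonzero is $\sigma s(k-S)$. Hence
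$$\big|Z(k)-\big(s(k-S)-\theta+\tfrac12\big)\sigma\big|<\sigma/5,$$
where $\theta=1$ for a driver. This gives the required action. For a driver at slot $4$, the later terms come from its leaf. By Lemma 2(a) they vanish if the answer is $0$, and they total at least $\sigma$ if it is $1$. The action is again correct, with $|Z|\ge0.3\sigma$.

For $2S\le k<3S-1$, the driver has $b(k)=0$, so $Z(k+1)=\lambda Z(k)+s(k)$. Here $s(k)$ is the action of the leaf, which is $0$ if $x=0$. So $Z$ keeps its sign and $|Z|\ge0.3\lambda^S\sigma$. The driver therefore holds its action.

On a second memory path, make three changes to the profiles.

- Use the target $+\sigma/2$ for the driver at slot $4$ and for the port at slot $5$.
- Subtract $4$ from both profiles at all times. This cancels the contribution to (7) of the neighbor that rests at $1$.
- Where the driver must rest, raise its profile above $1$ instead of lowering it.

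Departures of that neighbor from rest now enter $Z$ with a minus sign, and the same estimates give the required behavior.

Only finitely many different tunings occur. This gives the bounds on size and degree, and the finite list of intervals. Statements (a) and (b) hold by construction. For (c), every tuned agent, including those inside clocks, has $|Z|$ at least twice its tolerance, and anchors stay outside $[0.49,0.51]$. ∎

## V. Lower bounds

### A. A counter with large digits

**Lemma 11.** *There is a fixed state set such that, for every large integer $T$, a path of $O(\log T)$ automata is a reusable timer: when called at one end, it replies exactly $T$ rounds later.*

*Proof.* The first node waits zero or one round, calls the rest of the path twice in succession, and replies. If the rest has delay $T'$, this gives delay $2T'+c_0$ or $2T'+c_0+1$, for a fixed $c_0$. After $O(\log T)$ such halvings the required delay is bounded, and a single node counts it in its own state. ∎

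**Proposition 12.** *There are $Q$ and $d_0$ such that, for all $K,S$ as in Section III, there is $c>0$ with the following property. For every large $m$, some tree of $\Theta(m)$ automata raises its first signal after at least $m^{cm}$ rounds, and then exactly once every $\Pi$ rounds, where $\Pi\ge m^{cm}$.*

*Proof.* We use $m$ memories as the digits of a counter in base $M$. With $D$ from Proposition 5, set
$$B=\Big\lfloor\frac{\log m}{2\log(2D)}\Big\rfloor,\qquad M=2^B,\qquad N=m^2.$$
Let $h$ be minimal with $\mu^h\ge N^{D^B}$. Put $W=w\mu^h$ and $V=2MW$, where $w$ is a constant positive integer chosen below.

**Writing and reading.** The memories are visited cyclically, for $V$ rounds each, and are idle between their visits. A *sweep* consists of one visit to each memory. A visit has four parts:

1. Perform $h$ probes.
2. Read a digit $a\in\{0,\dots,M-1\}$ by Proposition 5, and then idle for $N$ rounds.
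3. Let $a'$ be $a$ plus the carry, modulo $M$, and update the carry. Probe until exactly $(a'+1)W$ rounds of the visit remain.
4. Idle until the end of the visit.

Parts 1 and 2 take at most $3W$ rounds. Since $M\ge4$, part 3 takes at least $W$ rounds. It begins with $u\le3P+PmV=O(W^2)$, and so by (4) it ends with $u\le3P$. The first bound follows from the second at the preceding visit, or from the initial condition, because $u$ grows by at most $P$ per round.

The memory then idles for $(2M(m-1)+a'+1)W$ rounds. By Lemma 3, its value becomes $P$ times this number, plus $O(1)$. By (4), it stays above $u_*$ during part 1 of the next visit, after which
$$\big|u-Pw\big(2M(m-1)+a'+1\big)\big|\le C_1.$$
Here $C_1$ does not depend on $m$ or $w$. Choose $w$ with $Pw\ge2C_1+1$. For large $m$, these $M$ intervals lie in $(2,N]$ and have gaps at least $1$. They are the intervals to which we apply Proposition 5.

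The same estimates hold for $\tilde u$. The owner listens only at the last probe of each comparison, where the two answers therefore agree. So each visit reads the digit written by the preceding one. During the first sweep the owners do not listen, and the branch of the digit $0$ is followed.

Every sweep starts with carry $1$, and the signal is raised when a carry leaves the last memory. This happens in sweep number $M^m$, and then every $M^m$ sweeps. Finally, $M\ge m^c$ for some $c>0$.

**The controller.** The owners form a path, attached at one end to a root. The root also carries a copy of the decision tree. Each run of idle rounds or probes has its own timer, attached to the corresponding node of the decision tree. A terminal node has one timer for part 3 for each value of the carry. The root has timers for $h$ and $V$.

Every $V$ rounds the root performs part 1 and sends down a token. The token holds the carry and a bit indicating the first sweep. While a node times a run of probes, it emits one probe message per round. Messages travel one edge per round to the selected owner, and an owner that receives no message is idle.

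The last probe of a comparison is marked for listening, and its answer is broadcast back within $5m$ rounds. The node waits exactly $5m$ rounds, using one more timer, and passes the token to the appropriate child. This wait and the change of depth cause a known delay $O(m)$. We deduct it from the next idle run, which lasts at least $N$ rounds. The delay after part 1 is treated in the same way.

The distance from the root to an owner shifts all visits to that owner equally, so it has no effect on the memory. The last $W$ rounds of a visit leave enough time to return the carry and select the next owner.

All run lengths tend to infinity with $m$, so Lemma 11 applies. They are encoded only in the timers. Hence $Q$ and $d_0$ do not depend on $K$, $S$ or $m$. There are $O(M)$ timers, each with $O(\log V)=O(D^B\log m)$ nodes. Together they have $O((2D)^B\log m)=O(\sqrt m\log m)$ nodes. ∎

### B. Periods and adoption times on trees

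**Theorem 13.** *There are constants $\Delta,c,\varepsilon>0$ such that, for every large $n$, each of the following occurs on some undirected tree with $n$ agents and degrees at most $\Delta$, for all initial opinions in some cube of side $\varepsilon$ contained in $(0.4,0.6)^n$.*

*(a) The action sequence of some agent is eventually periodic, with least period at least $n^{cn}$.*

*(b) Some agent plays $0$ for at least $n^{cn}$ steps, and then plays $1$ forever.*

*Proof.* Take $Q,d_0$ from Proposition 12, then $K,S$ from Proposition 10, and simulate the counter. We may choose $m=\Theta(n)$ so that at most $n$ agents are used. To obtain exactly $n$, attach to a leaf of a $1$-anchor a path of agents with opinions in $(0.51,0.59)$.

The action of the output agent is eventually periodic, takes the value $1$ infinitely often, and has recurring runs of zeros of length at least $(\Pi-1)P$. This gives (a).

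For (b), add a *flag* agent with initial opinion in $(0.49,0.5)$, adjacent to the output agent and to a $1$-anchor. It sees $r=\frac12$, and stays in this interval, until the output agent first plays $1$. For $p$ in this interval and $r\ge\frac23$, rule (1) increases $p$ by more than $0.04$. So the flag then crosses $\frac12$. Since it always sees $r\ge\frac12$, it never returns. ∎

### C. Consensus time

The trees above contain anchors of both actions, so they never reach consensus. We now replace the $0$-anchors by a structure that gives way when the signal is raised.

**Theorem 14.** *There are constants $\Delta,c,\varepsilon>0$ such that, for every large $n$, some connected undirected graph with $n$ agents and degrees at most $\Delta$ has the following property. For all initial opinions in some cube of side $\varepsilon$ contained in $(0.4,0.6)^n$, every opinion converges to $1$, but both actions are present at every time $k\le n^{cn}$.*

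*Proof.* Start from the tree that simulates the counter. Delete the leaves of all its $0$-anchors, including those inside clocks, and call their roots $v_1,\dots,v_L$. Add agents $v_1',\dots,v_L'$ with initial opinions in $(0.41,0.49)$, and put $A_j=\{v_j,v_j'\}$.

Let $A_0$ consist of two flags with initial opinions in $(0.49,0.5)$, each adjacent to the output agent and to three $1$-anchors. Join $A_{j-1}$ completely to $A_j$ for $1\le j\le L$. For $1\le j<L$, attach two $1$-anchors to each agent of $A_j$. Degrees remain bounded and the size remains $\Theta(m)$. Adjust the size as in Theorem 13.

While all the $A_j$ play $0$, an agent of $A_j$ with $j\ge1$ sees $r\le\frac37$, whatever the client of $v_j$ does. The flags see $r=\frac12$ until the output agent plays $1$. So the simulation is unchanged up to that time, and both actions are present.

At that time the flags see $r=\frac23$, and they adopt $1$ forever. Once $A_{j-1}$ has adopted $1$ forever, the agents of $A_j$ see $r\ge\frac47$. By Lemma 1 they adopt it too.

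Eventually all present and former anchor roots play $1$. They form a strict majority of the neighbors of every tuned agent, so all tuned agents adopt $1$. The memory leaves follow. By Proposition 10(b) this accounts for all agents, and Lemma 1 gives $p_i(k)\to1$ for every $i$. ∎

### D. Forecasting

**Proposition 15.** *For some constant $\Delta$, the following problem is PSPACE-hard: given an undirected tree with degrees at most $\Delta$, rational initial opinions in $(0.4,0.6)$ and an agent, decide whether this agent ever changes its action.*

*Proof.* Fix a Turing machine that decides a PSPACE-complete language in linear space. A path of automata without memories simulates it, with one node per tape cell, and raises the signal if it accepts. Apply Proposition 10 and attach a flag as in Theorem 13. The tree is assembled from a fixed finite list of pieces, whose initial opinions can be chosen rational. So the reduction takes polynomial time. ∎

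Consequently, unless P = PSPACE, the preservation and diffusion criteria of [1] cannot be completed to a polynomial-time forecast, even on these trees.

## VI. Trajectories that stay away from the threshold

The comparisons of Section III bring opinions extremely close to $\frac12$. We now show that approaching $\frac12$ is necessary for superexponential times.

**Theorem 16.** *Consider a directed or undirected graph with $1\le n_i\le\Delta$, and initial opinions in $[\epsilon,1-\epsilon]$ with $\epsilon>0$. Suppose that $|p_i(k)-\frac12|\ge\gamma>0$ for all $i$ and $k$. Then the sequence of action profiles is eventually periodic, with transient plus period at most $(C/\gamma)^n$, where $C$ depends only on $\Delta$ and $\epsilon$.*

*For suitable fixed $\Delta,\epsilon,\gamma$, periods $2^{\Omega(n)}$ occur on undirected trees.*

*Proof.* **Log-odds distances do not grow.** Let $\ell=\log\frac p{1-p}$. For fixed $r$, rule (1) is increasing in $p$, being a convex combination of the cases $r=0$ and $r=1$. It adds to $\ell$ the quantity $\log\frac{1+(1-p)(r-p)}{1-p(r-p)}$. The derivative of this quantity in $p$ is
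$$\frac{(r-p)^2-1}{\big(1+(1-p)(r-p)\big)\big(1-p(r-p)\big)}\le0.$$
So the update is $1$-Lipschitz in $\ell$. By assumption, $|\ell_i(k)|\ge4\gamma$.

**Labels that determine the future.** Put $U_i=1/\min\{p_i,1-p_i\}$, so that $|\ell_i|=\log(U_i-1)$. Call a time *contested* for $i$ if some neighbor's action differs from that of $i$. Let $\tau=\tau_i(k)\ge0$ be the waiting time from $k$ to the first contested time at or after $k$. Define
$$\xi_i(k)=\Big\lfloor\frac1\gamma\log\frac{U_i(k+\tau)-1}{1+\tau}\Big\rfloor,$$
with $\xi_i(k)=0$ if $\tau=\infty$.

Suppose that the vectors $q$ and $\xi$ take the same values at times $k_1$ and $k_2$. We show by induction that $q(k_1+t)=q(k_2+t)$ for all $t\ge0$. Assume this up to offset $t$, and fix $i$. If none of these offsets is contested, $i$ keeps its action in both cases. Otherwise $\tau_i(k_1)=\tau_i(k_2)\le t$. At that offset the two log-odds have the same sign, and they differ by less than $\gamma$ because the labels agree. They still differ by less than $\gamma$ at offset $t+1$, so the actions agree there.

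**Most labels are small.** Fix $i$ and omit it from the notation. At an uncontested time $U$ becomes $F_0(U)$. By (2) and (3),
$$\frac23\le\frac{U(k+\tau)-1}{1+\tau}\le1+\frac{U(k)}{1+\tau}.$$
Using $\log(1+x)\le\sqrt x$, we obtain

$$|\xi(k)|\le\frac1\gamma\Big(2+\sqrt{\frac{U(k)}{1+\tau}}\Big).\tag{8}$$

At a contested time, assume by symmetry that $p<\frac12$, so that $r\ge1/\Delta$. The new opinion lies between $(1+r)p(1-p)$ and $\frac58$. Since $1/(p(1-p))\le U+2$, it follows that
$$U(k+1)\le\frac{\Delta}{\Delta+1}U(k)+2.$$
Therefore $U(k)\le2T+1/\epsilon$ for $k\le T$. By telescoping, the sum of $U(k)$ over contested times $k<T$ is at most $(\Delta+1)(2T+1/\epsilon)$.

Cut $\{0,\dots,T-1\}$ into blocks after each contested time. In a block of length $L$, the values of $U$ increase to a last value $\bar U$, and the finite values of $\tau$ are distinct. The square roots in (8) thus sum to at most $2\sqrt{\bar UL}\le\bar U+L$ over the block. Summing over blocks and agents gives
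$$\sum_{k<T}\sum_i|\xi_i(k)|\le C_2nT/\gamma,$$
where $C_2$ depends only on $\Delta$ and $\epsilon$.

Put $R=\lceil2C_2/\gamma\rceil$. At least half of the times $k<T$ satisfy $\sum_i|\xi_i(k)|\le Rn$. The number of pairs $(q,\xi)$ with this property is at most
$$4^n\binom{Rn+n}{n}\le\big(4e(R+1)\big)^n.$$
If $T$ exceeds twice this number, some pair occurs twice. This proves the upper bound.

For the lower bound, let a node raise the signal and restart a timer of delay $2^m$ whenever the timer replies. This uses $O(m)$ automata and no memories, so Proposition 10(c) applies. ∎

## VII. Conclusions

The simple behavior found in [1] on complete graphs and rings does not extend to trees of bounded degree. Under the assumptions of Theorem 16, the worst time scale is exponential in the number of agents. When opinions may approach the threshold, the opinions of extremists become a memory that the network can read. Periods and adoption times on trees, and consensus times on undirected graphs, can then be $n^{\Omega(n)}$.

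These are worst-case results, and our degree bound is very large. We have not determined the smallest degree for which they hold. We also have no upper bound for trajectories that approach $\frac12$, so $n^{\Omega(n)}$ may not be the true worst case.
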